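# Nonogram: All-or-Nothing Inference and the Complexity of the First Move

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Nonogram, a player reconstructs a black-and-white grid from the lengths of the runs in its rows and columns. The inference problem asks whether some cell has the same value in every solution, and a theorem of Foote and Krizanc states that it is co-NP-complete. We strengthen this in three ways, all for $n\times n$ boards with no cell assigned in advance. (1) It is co-NP-hard to distinguish boards on which every cell is inferable from boards on which none is, even when a solution is supplied. (2) Under the Exponential Time Hypothesis (ETH), this cannot be done in time $2^{o(n\log n)}$, while inference can always be decided in time $2^{O(n\log n)}$. (3) On boards promised to have a unique solution, naming any one cell together with its value is impossible in polynomial time unless NP = RP, and impossible in time $2^{o(n\log n)}$ unless randomized ETH fails.

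**Keywords:** Nonogram · Inference · Exponential Time Hypothesis · Complexity of Games

## 1 Introduction

A Nonogram board is a grid in which every *line* (row or column) carries a *description*, a sequence of positive integers. A *solution* marks each cell as filled (1) or empty (0) so that the maximal runs of filled cells in each line have the listed lengths, in order. A board with a solution is *consistent*. A cell of a consistent board is *inferable* if it has the same value in all solutions, so that a player can mark it without guessing. Every cell is inferable exactly when the solution is unique. At the other extreme, the $2\times2$ board with all descriptions equal to $(1)$ has no inferable cell.

Ueda and Nagao [12] proved that consistency is NP-complete, as is deciding whether a given solution has an alternative. Hoogeboom et al. [5] gave another proof for consistency, with gadgets separated by completely filled lines. Foote and Krizanc [3] studied whether at least one cell is inferable, and their main theorem states that this is co-NP-complete. Uniqueness thus separates "all cells are inferable" from "not all", and inference separates "some" from "none". We show that it is already hard to separate "all" from "none", which implies both hardness statements.

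The main obstacle is that gadgets usually have fixed parts. Those of [3] contain completely filled lines, whose cells are inferable whatever formula is encoded. That construction can therefore give hardness only when such cells are treated as already assigned. Unintended inferences also affected early proofs for Minesweeper, and the repair in [10] involves revealing cells in the input. We assign no cells in advance, so every part of our construction must be able to move. Our proof does not use the reduction of [3].

We also determine the optimal running time under ETH, which is $2^{\Theta(n\log n)}$. We know of no earlier lower bound for Nonogram with an exponent superlinear in $n$. For comparison, ETH rules out time $2^{o(n^2)}$ for filling crosswords [4] and for binary matrices whose lines must come from arbitrary lists [8].

Players are normally promised a unique solution, a setting considered by Löffler et al. [9]. Under this promise, the parsimonious reduction of [12] and the Valiant–Vazirani theorem [13] show that finding the whole solution is hard unless NP = RP. We show that finding the value of a single cell is already hard, even if the player chooses the cell.

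Section 2 proves the all-or-nothing theorem and the matching time bounds. Section 3 applies the same construction to the first move.

## 2 All-or-Nothing Inference is co-NP-complete

We use the following form of INFERENCE.

*INSTANCE:* A consistent $n\times n$ board with no cells assigned.

*QUESTION:* Is some cell inferable?

The *size* of a formula is its number of variables plus its number of clauses. ETH asserts that, for some $\delta>0$, 3-SAT on $\nu$ variables has no algorithm running in time $O(2^{\delta\nu})$. The sparsification lemma [6] states that, for every $\varepsilon>0$, a 3-CNF formula on $\nu$ variables can be rewritten in time $2^{\varepsilon\nu}\nu^{O(1)}$ as an equivalent disjunction of at most $2^{\varepsilon\nu}$ 3-CNF formulas, each with $O_\varepsilon(\nu)$ clauses. Hence ETH excludes time $2^{o(m)}$ for formulas of size $m$.

**Theorem 1.** *Given a 3-CNF formula $\phi$ of size $m\ge2$, one can compute in polynomial time an $n\times n$ board with $n=O(m/\log m)$, and one of its solutions, such that:*

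1. *if $\phi$ is unsatisfiable, every cell is inferable;*
2. *if $\phi$ is satisfiable, no cell is inferable.*

*INFERENCE is co-NP-complete, and under ETH it has no $2^{o(n\log n)}$-time algorithm. Both statements hold even if a solution is supplied and the number of inferable cells is promised to be $0$ or $n^2$. On every consistent board, all inferable cells can be found in time $2^{O(n\log n)}$.*

We prove the upper bounds first. The reduction then turns a circuit into linear equations, turns the equations into small boards, and places those boards inside a larger one whose parts can move.

### 2.1 Upper Bounds

Membership in co-NP is shown as in [3]. A negative instance is certified by giving, for each cell, two solutions that disagree there.

For the algorithm, use the standard fact, also exploited in [3], that a description $(l_1,\dots,l_k)$ defines the language $0^*1^{l_1}0^+\cdots0^+1^{l_k}0^*$. If the description fits in $n$ cells, this language has a deterministic automaton with $O(n)$ states. Sweep the rows from top to bottom, keeping the set of reachable tuples of states of the $n$ column automata. There are $2^{O(n\log n)}$ tuples, and at most $2^n$ fillings of the next row to try from each. This decides consistency in time $2^{O(n\log n)}$, also when some cells have prescribed values. Running it with each of the $2n^2$ prescriptions of a single cell finds all inferable cells and their values.

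### 2.2 From Circuits to Equations

A *$(K,L)$-system* has a $K\times K$ array of unknowns $y_{ab}\in\{0,1\}$. Each row and each column of the array carries $L$ linear equations in its own unknowns. The coefficients are integers of absolute value at most $L$, and each equation taken alone has a 0/1 solution. The equation $0=0$ is allowed.

Let $\Gamma(z,x)$ be a Boolean circuit of fan-in two, where $z\in\{0,1\}^2$ and $x$ is a string of further inputs. Its size is its number of inputs and gates. We write $\oplus$ for bitwise exclusive or.

**Lemma 1.** *From $\Gamma$ of size $m$, one can compute in polynomial time sixteen $(K,L)$-systems $\mathcal S_{uv}$, for $u,v\in\{0,1\}^2$, with $KL=O(m/\log m)$ and the following properties.*

1. *All sixteen have the same left-hand sides. The right-hand sides of row equations depend only on $u$, and those of column equations only on $v$.*
2. *There is a polynomial-time computable bijection from $\{x:\Gamma(u\oplus v,x)=1\}$ to the solutions of $\mathcal S_{uv}$.*

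The square arrangement in the proof follows the grouping of variables and clauses in [4,8]. Merging equations as the digits of a number is the classical device from knapsack reductions [7].

*Proof.* Express $\Gamma(p\oplus q,x)$, with inputs $p=(p_1,p_2)$, $q=(q_1,q_2)$ and $x$, using $O(m)$ NAND gates. Introduce a 0/1 variable for each input and each gate. For a gate $w=\mathrm{NAND}(w_1,w_2)$, take a fresh 0/1 variable $s$ and write
$$w_1+w_2+2w-s=2.$$
Given $w_1$ and $w_2$, this forces the correct value of $w$ and a unique value of $s$. Add equations setting the output to $1$ and each $q_k$ to $v_k$. For each input $w$, add $w-w'=0$ with $w'$ fresh, so that every variable occurs somewhere.

Next give each occurrence of a variable its own copy, and link successive copies by equations $w-w'=0$. From now on $p_k$ denotes the first copy of that input. There are $O(m)$ variables, each in one to three equations, and each equation has one to four variables.

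*Placement.* Let $r$ be the least integer such that there are at most $r^2$ variables, and put $K=12r+1$. Assign the variables to rows one at a time, with at most $r$ in a row, keeping variables that share an equation in different rows. At each step at most $r+9<K$ rows are unavailable, so this succeeds.

Now assign the equations to columns one at a time. An equation in column $b$ uses position $(a,b)$ for the row $a$ of each of its variables, and no position may be used twice. Each row has at most $3r$ used positions. Thus at most $12r<K$ columns are unavailable, and this also succeeds.

Rewrite each equation in the unknowns at its positions. These are the column equations. A variable $w$ is now represented by unknowns $y_1,\dots,y_d$ in one row, where $1\le d\le3$. If $w=p_k$, add the row equation
$$y_1+\dots+y_d=d\,u_k.$$
Otherwise, if $d\ge2$, add the row equation
$$y_1+\dots+y_{d-1}-(d-1)y_d=0,$$
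which holds exactly when these unknowns agree. For each unused position, add the row equation $y_{ab}=0$. Properties 1 and 2 now hold.

*Merging.* The equations in any one row or column have disjoint nonempty sets of unknowns, so there are at most $K$ of them. Each is solvable on its own and has coefficients of absolute value at most 2. Under every 0/1 assignment, its two sides differ by at most 3. Put
$$h=\left\lceil\tfrac14\log_2K\right\rceil,\qquad L=\max\{\lceil K/h\rceil,\,4^h\}.$$
Split the equations of each row and column into at most $L$ groups of at most $h$. Replace a group $E_0,E_1,\dots$ by the single equation $\sum_k4^kE_k$.

This preserves the solutions. Indeed, if $E_k$ is the first violated equation, the two sides of the sum differ modulo $4^{k+1}$. By disjointness, the new equation is solvable on its own and its coefficients have absolute value at most $2\cdot4^{h-1}\le L$. Pad with copies of $0=0$ to obtain exactly $L$ equations.

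Finally, $4^h\le4\sqrt K$, so $L=O(K/\log K)$. Since $K=O(\sqrt m)$, we have $KL=O(m/\log m)$. ∎

### 2.3 From Equations to Boards

Call a list of $t\ge5$ descriptions *framed* if:

- its first and last descriptions are $(t)$;
- every description other than $(t)$ has at least two entries, begins and ends with 1, and has no entry larger than 4.

We write $(R,C)$ for the board with row list $R$ and column list $C$.

**Lemma 2.** *From a $(K,L)$-system, one can compute in polynomial time a board $(R,C)$ of side $t=8KL+1$, with $R$ and $C$ framed. There is a polynomial-time computable bijection from the solutions of the system to those of the board. The list $R$ does not depend on the right-hand sides of the column equations, and $C$ does not depend on those of the row equations.*

*Proof.* Let $g=2KL$, and number the rows and the columns $0,\dots,4g$. In each direction there are three kinds of line.

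- Line $4j$ is *wall $j$*, for $0\le j\le g$.
- Line $4j-2$ is *track $j$*, for $1\le j\le g$.
- The remaining lines are *counters*. Each is adjacent to exactly one wall.

A wall or track is called odd or even according to its index $j$. Let $c_{ij}$ be the cell in track row $i$ and track column $j$. Divide the tracks in each direction into $K$ groups of $2L$ consecutive tracks. The cells $c_{ij}$ with $i$ in group $a$ and $j$ in group $b$ form *box $(a,b)$*, which will represent $y_{ab}$.

Each group has $L$ odd walls between its tracks. Assign the $L$ equations of column $b$ of the system to the odd wall columns of group $b$, one to each.

*Descriptions.* Every wall has description $(t)$. Track row $i$ has description $(\ell_{i0},\dots,\ell_{ig})$. A counter column has a description consisting of $g+1+k$ ones, where $k$ is called its *quota*. The lengths $\ell_{ij}$ and the quotas of the counters beside wall column $j$ are as follows.

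1. If $2L$ divides $j$, then $\ell_{ij}=1$ for all $i$, and the quotas are 0.
2. For any other even $j$, $\ell_{ij}=2$ for all $i$, and both quotas are $g/2$.
3. Let $j$ be odd, with equation $\sum_a\alpha_ay_{ab}=\beta$. In each row group $a$, select the first $|\alpha_a|$ odd tracks if $\alpha_a>0$, and the first $|\alpha_a|$ even tracks if $\alpha_a<0$. Put $\ell_{ij}=3$ for selected tracks and $\ell_{ij}=4$ for the rest. With $A^{\pm}=\sum_a\max(\pm\alpha_a,0)$, the left and right quotas are
$$g-A^++\beta\qquad\text{and}\qquad g-A^--\beta.$$

These last quotas lie in $[0,g]$, because $-A^-\le\beta\le A^+$ and $A^++A^-\le KL$. Define the track columns and counter rows in the same way from the row equations, exchanging the two directions. Both lists are framed and have the stated independence.

*Every solution has a prescribed form.* Take a solution of the board. All walls are filled. A cell where two counters cross is empty, since otherwise it would join a wall cell in a run of length at least 2 along a counter. The quota of a counter is therefore the number of tracks that cross it in a filled cell.

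A track row has $g+1$ runs and crosses $g+1$ walls, and none of its runs is long enough to contain two wall cells. Hence the run listed as $\ell_{ij}$ contains the cell of wall $j$. Call it the *bar* at wall $j$. A filled cell adjacent to wall $j$ belongs to this bar.

Fix an odd $j$. A bar of length 4 cannot end at its wall cell, because its other end would touch a neighboring wall. It therefore covers both adjacent counter cells. A bar of length 3 covers at least one of them. There are $A^++A^-$ bars of length 3, and the two quotas sum to $2g-A^+-A^-$. So every bar of length 3 covers exactly one counter cell.

It follows that each bar at an odd wall $j$ covers exactly one of $c_{ij}$ and $c_{i,j+1}$. Bars at even walls are too short to reach these cells. Thus exactly one of the two is filled. The same argument applies to columns. For odd $i$ and $j$, the array
$$\begin{pmatrix}c_{ij}&c_{i,j+1}\\c_{i+1,j}&c_{i+1,j+1}\end{pmatrix}$$
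is therefore either $\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$ or $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

If $\ell_{ij}=2$, then $c_{ij}$ and $c_{i,j+1}$ cannot both be filled, since one of them would extend the bar. Two horizontally neighboring arrays of different types in one box would violate this in one of their two rows. The same holds vertically. All arrays in a box thus have the same type, and there is a bit $y_{ab}$ such that, throughout box $(a,b)$,
$$c_{ij}=\begin{cases}y_{ab}&\text{if } i+j\text{ is even},\\1-y_{ab}&\text{if } i+j\text{ is odd}.\end{cases}\tag{1}$$

These bits determine the whole solution. A bar of length 1 is just its wall cell. For the other lengths, the five cells from $c_{ij}$ to $c_{i,j+1}$ must read as follows, and likewise in track columns.

| | $\ell_{ij}=2$ | $\ell_{ij}=3$ | $\ell_{ij}=4$ |
|---|---|---|---|
| $c_{ij}=1$ | 10110 | 11100 | 11110 |
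| $c_{ij}=0$ | 01101 | 00111 | 01111 |

*Which of these fillings are solutions.* Take arbitrary bits $y_{ab}$. Fill the walls, leave the crossings of counters empty, and complete the tracks by (1) and the rules for bars above.

Along a track, each filled $c_{ij}$ belongs to the bar at its neighboring odd wall and is separated by an empty cell from the bar at its neighboring even wall. Each empty $c_{ij}$ separates those two bars. So all track descriptions hold. Every run in a counter has length 1, and only the quotas remain to be checked.

The quotas 0 are met. The quotas $g/2$ are met because $c_{ij}$ alternates with $i$ inside each group. At an odd wall column, the number of track rows that cross the left counter in a filled cell is
$$(g-A^+-A^-)+\sum_{\alpha_a>0}\alpha_ay_{ab}+\sum_{\alpha_a<0}|\alpha_a|(1-y_{ab})=g-A^++\sum_a\alpha_ay_{ab}.$$
The left and right numbers sum to $2g-A^+-A^-$. Both quotas are therefore met exactly when $\sum_a\alpha_ay_{ab}=\beta$. The same holds for counter rows. The filling is a solution exactly when $y$ solves the system. ∎

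### 2.4 Moving Every Cell

The boards of Lemma 2 have many inferable cells. We now place them in a larger board where the positions they occupy can also be entirely filled or entirely empty.

Let $R_u$ and $C_v$, for $u,v\in\{0,1\}^2$, be framed lists of length $t$. For a description $d$ in one of these lists, define its *extension* $d^+$ by
$$(t)^+=(5t),\qquad(1,d_1,\dots,d_k,1)^+=(2t+1,d_1,\dots,d_k,2t+1).$$

We define a board $B$ of side $12t$. In each direction, split the lines into halves 0 and 1, and split each half into six *bands* of $t$ lines, numbered 1 to 6. The rows of half $a$ have the following descriptions.

- Bands 1 and 6 consist of *rim lines*, with description $(2t,2t)$.
- Bands 2 and 5 consist of *beams*, with description $(6t)$.
- Band $3+i$, for $i\in\{0,1\}$, consists of *window lines*, whose descriptions are the extensions of those in $R_{(a,i)}$, in order.

The columns are defined in the same way from the lists $C_v$.

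Quadrant $(a,b)$ is the intersection of row half $a$ and column half $b$. It is a $6\times6$ array of $t\times t$ blocks. Figure 1 shows two *shapes* for a quadrant. A block marked 1 is entirely filled, and a block marked 0 is entirely empty. A block marked $W$ is a *window*. A window in row band $3+i$ and column band $3+j$ of quadrant $(a,b)$ is *valid* if it contains a solution of $(R_{(a,i)},C_{(b,j)})$.

$$
T_0=\begin{pmatrix}
0&1&1&0&1&1\\
1&1&1&1&1&1\\
1&1&W&1&1&0\\
0&1&1&W&1&1\\
1&1&1&1&1&1\\
1&1&0&1&1&0
\end{pmatrix}
\qquad
T_1=\begin{pmatrix}
1&1&0&1&1&0\\
1&1&1&1&1&1\\
0&1&1&W&1&1\\
1&1&W&1&1&0\\
1&1&1&1&1&1\\
0&1&1&0&1&1
\end{pmatrix}
$$

**Fig. 1.** The two shapes. Every position is marked 1 in at least one of them.

**Lemma 3.** *A filling is a solution of $B$ if and only if, for some $e\in\{0,1\}$, each of the two quadrants $(a,a\oplus e)$ has shape $T_0$ or $T_1$ with valid windows, and the other two quadrants are empty.*

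*Proof.* Every line of a valid window begins and ends with a filled cell. In either shape, such a line is extended by $2t$ filled cells at each end, which turns its description $d$ into $d^+$. The descriptions of the rim lines and beams can be read from Figure 1. So every filling of the stated form is a solution.

Conversely, take a solution of $B$.

*Step 1: choosing the quadrants.* Any $6t$ consecutive lines include exactly $2t$ beams and exactly $2t$ rim lines. Keep only the crossings of beam rows with beam columns. This gives a $4t\times4t$ array in which each line has exactly $2t$ filled cells, all consecutive.

Let $J$ be the set of columns filled in the first row of this array. They are filled in exactly the first $2t$ rows. Those rows have no further filled cells, so the other columns are filled in exactly the last $2t$ rows. Both $J$ and its complement are therefore intervals, and $J$ is the left or right half.

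Thus there is an $e$ such that the beam crossings are filled in the quadrants $(a,a\oplus e)$ and empty in the others. Call the quadrants $(a,a\oplus e)$ *occupied*. Every line passes through exactly one of them.

*Step 2: locating the beams and rim lines.* Each of the $4t$ beam columns has $2t$ filled cells in rim rows, giving $8t^2$ such cells in total. The rim rows have $8t$ runs. Consecutive beam bands are separated by $2t$ lines, so a run of length $2t$ meets at most one beam band and contains at most $t$ of these cells. Equality must hold throughout. Hence every run in a rim row spans a whole beam band.

In particular, $2t$ beam columns are filled in the first row of the board. Their runs cover exactly the upper half, so by Step 1 they are the beam columns of half $e$. The last row shows in the same way that the remaining beam columns cover exactly the lower half. The argument also applies with rows and columns exchanged. So every beam is filled exactly in its occupied quadrant.

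The two runs of a rim line must now contain bands 2 and 5 of its occupied quadrant. Each extends at most $t$ cells beyond that band, so both stay inside the quadrant.

*Step 3: locating the window lines.* A window line is filled in bands 2 and 5 of its occupied quadrant. If its description is $(5t)$, its one run contains both bands. Otherwise, only its first and last runs are long enough to contain a band, since $t>4$. Neither contains both, since $2t+1<4t$. In all cases, the first run contains band 2 and the last run contains band 5.

These runs cannot leave the quadrant. The next cell in either direction is off the board or lies on a rim line in an unoccupied quadrant, where it is empty by Step 2. All other runs lie between these two. Hence the unoccupied quadrants are empty.

*Step 4: the boundary of an occupied quadrant.* In every column of the quadrant, the first run contains band 2. A filled cell in row band 1 therefore has a filled cell below it. The rows of band 1 all have $4t$ filled cells, so they are identical. In the same way, the rows of band 6 are identical, as are the columns of band 1 and the columns of band 6.

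A corner block has identical rows and identical columns, so it is entirely filled or entirely empty. The first run of a rim line thus consists of bands 1 and 2 or of bands 2 and 3. Its second run consists of bands 4 and 5 or of bands 5 and 6. The runs cannot touch, so each side of the quadrant reads, block by block,
$$110110,\qquad011011,\qquad\text{or}\qquad110011.$$

The first column of band 3 has description $(5t)$, so it is filled in exactly one of row bands 1 and 6. The same is true of the first column of band 4. The top and bottom sides are therefore complementary in positions 3 and 4. One of them must be $110110$ and the other $011011$. The three words above have different pairs of end symbols, so the corners determine the left and right sides. The boundary thus agrees with $T_0$ or with $T_1$.

*Step 5: the windows.* Each window line is now filled in one of bands 1 and 6 and empty in the other. Suppose it is filled in band 1 and has description $d^+$. Its first run starts at the beginning of band 1, and its last run stops at the end of band 5. By the definition of $d^+$, bands 1, 2, 4 and 5 are filled, and the part in band 3 has description $d$. If instead it is filled in band 6, then bands 2, 3, 5 and 6 are filled, and the part in band 4 has description $d$.

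Applying this to all window rows and columns shows that the quadrant has the shape indicated by its boundary, with valid windows. ∎

### 2.5 The Reduction

Given $\Gamma$, apply Lemma 2 to the sixteen systems of Lemma 1. The row list obtained from $\mathcal S_{uv}$ depends only on $u$, and the column list only on $v$. Call these lists $R_u$ and $C_v$, and let $B_\Gamma$ be the board built from them in Section 2.4.

For $z=(e,f)\in\{0,1\}^2$, say that a filling has *layout $z$* if both quadrants $(a,a\oplus e)$ have shape $T_f$ and the other two are empty.

**Lemma 4.** *If $\Gamma$ has size $m$, then $B_\Gamma$ has side $O(m/\log m)$ and is computable in polynomial time. Moreover:*

1. *Given $(z,x)$ with $\Gamma(z,x)=1$, one can compute in polynomial time a solution with layout $z$.*
2. *If $\Gamma$ has exactly one satisfying input, then $B_\Gamma$ has exactly one solution.*
3. *Given a cell $c$ and a value $\sigma\in\{0,1\}$, one can compute in polynomial time a $z$ such that $c$ has value $\sigma$ in every filling with layout $z$.*

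*Proof.* The side is $12(8KL+1)$. If quadrant $(a,a\oplus e)$ has shape $T_f$, its windows belong to the pairs $u=(a,i)$ and $v=(a\oplus e,i\oplus f)$, for $i\in\{0,1\}$. In both cases $u\oplus v=(e,f)$. By Lemmas 1 and 2, the valid contents of each window correspond bijectively to the strings $x$ with $\Gamma((e,f),x)=1$.

Part 1 follows from Lemma 3 by using the given $x$ in all four windows. In part 2, the unique satisfying input determines $e$, the shapes of both occupied quadrants, and the contents of every window.

For part 3 with $\sigma=0$, choose $e$ so that the quadrant of $c$ is empty. With $\sigma=1$, choose $e$ so that this quadrant is occupied, and choose $f$ so that the block of $c$ is marked 1 in $T_f$. ∎

*Proof of Theorem 1.* The upper bounds were proved in Section 2.1. Given $\phi$, form the circuit
$$\Gamma(z,x)=\bigl(z=00\ \wedge\ x=0\cdots0\bigr)\ \vee\ \bigl(z\ne00\ \wedge\ \phi(x)\bigr),$$
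which has size $O(m)$. Output $B_\Gamma$ and the solution given by the input $(00,0\cdots0)$.

1. If $\phi$ is unsatisfiable, this is the only satisfying input of $\Gamma$. By Lemma 4(2) the solution is unique, so every cell is inferable.
2. If $\phi$ is satisfiable, then $\Gamma(z,\cdot)$ is satisfiable for all four values of $z$. By Lemma 4(1), all four layouts occur among the solutions. By Lemma 4(3), every cell is filled in one solution and empty in another.

This is a reduction from unsatisfiability, so it proves co-NP-hardness. Since $n=O(m/\log m)$ gives $n\log n=O(m)$, an algorithm running in time $2^{o(n\log n)}$ would decide $\phi$ in time $2^{o(m)}$, contrary to ETH. ∎

## 3 The First Move is Hard

On a board with a unique solution, the answer to INFERENCE is always yes. The player still has to carry out an inference, which leads to the problem FIRST MOVE.

*INSTANCE:* An $n\times n$ board with no cells assigned, promised to have exactly one solution.

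*TASK:* Output any one cell, together with its value in that solution.

The cell may be filled or empty. An algorithm for this task cannot simply be repeated to solve the board, since it may return the same cell every time.

**Theorem 2.** *FIRST MOVE can be solved in time $2^{O(n\log n)}$. It has no polynomial-time algorithm unless NP = RP, and no $2^{o(n\log n)}$-time algorithm unless randomized ETH fails. The lower bounds also hold for randomized algorithms that are correct with probability at least $4/5$ on every instance.*

Randomized ETH is the assertion of ETH for bounded-error randomized algorithms. We use two results on Unique 3-SAT, the problem of deciding satisfiability of a 3-CNF formula promised to have at most one satisfying assignment.

- If it has a randomized polynomial-time algorithm, then NP = RP [13].
- If, on $\nu$ variables, it has a randomized $O(2^{\varepsilon\nu})$-time algorithm for every $\varepsilon>0$, then so does 3-SAT [2].

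A correct move rules out one of the four layouts. We use this to prune a short list of candidates, a technique from the study of approximable and membership comparable sets [1,11].

*Proof.* The upper bound follows from Section 2.1. For the lower bounds, first suppose that $\mathcal A$ is a deterministic algorithm for FIRST MOVE. Let $\phi$ have size $m$ and exactly one satisfying assignment $x^*$.

We maintain a list of at most three distinct strings of equal length, one of which is a prefix of $x^*$. Initially it contains only the empty string. To advance, replace each string by its two one-bit extensions. Then repeat the following while at least four strings remain.

1. Choose four of them and label them with the four elements of $\{0,1\}^2$. Let $\lambda(x)$ be the label of the chosen string that is a prefix of $x$, or $00$ if there is none.
2. Build $B_\Gamma$ for the circuit $\Gamma(z,x)=\phi(x)\wedge(z=\lambda(x))$, which has size $O(m)$.
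3. Run $\mathcal A$ on this board, obtaining a cell $c$ and a value $\sigma$.
4. By Lemma 4(3), find a layout $z$ in which $c$ has value $1-\sigma$. Delete the string labeled $z$.

The only satisfying input of $\Gamma$ is $(\lambda(x^*),x^*)$. By Lemma 4, the board has exactly one solution, and its layout is $\lambda(x^*)$. A correct answer in step 3 therefore gives $z\ne\lambda(x^*)$, so the deleted string is not a prefix of $x^*$. After at most $3m$ deletions, the list consists of at most three complete assignments and contains $x^*$. Accept if one of them satisfies $\phi$.

If $\phi$ is unsatisfiable, the boards violate the promise. To cover this case, stop each call at the time bound of $\mathcal A$, and use an arbitrary label when no answer of the required form is returned. The final test then rejects.

If $\mathcal A$ is randomized, run it independently $k=1000m$ times on each board. Compute a label from each answer as in step 4, and delete only the string whose label occurs most often, breaking ties arbitrarily. That label occurs at least $k/4$ times. Each run produces $\lambda(x^*)$ with probability at most $1/5$. By Hoeffding's inequality, $\lambda(x^*)$ occurs at least $k/4$ times with probability at most $\exp(-k/200)=\exp(-5m)$. The probability of ever deleting a prefix of $x^*$ is thus at most $3m\exp(-5m)<1/3$.

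We have decided Unique 3-SAT with one-sided error, using polynomial additional time and polynomially many calls to $\mathcal A$ on boards of side $O(m/\log m)$. If $\mathcal A$ runs in polynomial time, then NP = RP by [13].

If $\mathcal A$ runs in time $2^{o(n\log n)}$, the procedure takes time $2^{o(m)}$. Given an instance of Unique 3-SAT on $\nu$ variables, apply the sparsification lemma and run the procedure on each resulting formula. Each has at most one satisfying assignment, because their disjunction is equivalent to the input. This decides Unique 3-SAT in randomized time $O(2^{\varepsilon\nu})$ for every $\varepsilon>0$. By [2], randomized ETH fails. ∎

## 4 Conclusion

Nonogram inference is co-NP-complete before any cell has been marked, even when a solution is known and either all cells or none are inferable. In particular, unless P = NP, the number of inferable cells cannot be estimated in polynomial time with additive error below $n^2/2$. Under ETH, a sweep over the rows is optimal up to the constant in the exponent. Under randomized ETH, the same is true for finding a single move on a uniquely solvable board.

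These are worst-case results, and they do not address the random boards studied experimentally in [3]. Our boards also use runs of length proportional to $n$. We leave open whether the all-or-nothing theorem holds when all run lengths are bounded by a constant.
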